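\documentclass[11pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ub}{\mathrm{UB}}
\newcommand{\lb}{\mathrm{LB}}

\title{Nonbacktracking Bounds on the Influence\\ without Correlation Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the nonbacktracking bounds of Abbe, Kulkarni and Lee on the influence in the independent cascade model. The original proof of the upper bound applies the Fortuin--Kasteleyn--Ginibre (FKG) inequality repeatedly to events about open paths. We use neither the inequality nor the paths. The message update is a polynomial with nonnegative coefficients, and the bound follows from $x^k\leq x$ on $[0,1]$ by conditioning on one round of the cascade at a time. The lower bound follows by looking at the first open edge into each node. Both proofs cover every directed graph, seed set and choice of transmission probabilities.
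\end{abstract}

\section{Introduction}
In the independent cascade model~\cite{kkt}, an infection starts from a set of \emph{seeds}, and each newly infected node gets one chance to pass it to each of its neighbors. The mean size of the resulting outbreak is called the \emph{influence}. Its exact evaluation is $\#$P-hard~\cite{cww}, so one looks for bounds that are cheap to compute.

Spectral upper bounds were obtained by Draief et al.~\cite{dgm} and Lemonnier et al.~\cite{lsv}. Karrer and Newman~\cite{kn} showed that message passing overestimates the spread of an epidemic on any graph; see also Wilkinson and Sharkey~\cite{ws}. Abbe, Kulkarni and Lee~\cite{akl} then introduced the two bounds studied here, NB-UB and NB-LB, and later generalized their work to $r$-nonbacktracking walks~\cite{akl20}. Lokhov and Saad~\cite{ls} proved an upper bound for a related recursion whose messages are cumulative in time. Po\v{z}ar and Kr\'esz~\cite{pk} give a recent survey.

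The obstacle to an upper bound is that the different routes to a node are dependent. In~\cite{kn,akl,akl20} this is handled by the Harris--FKG inequality~\cite{harris,fkg}, which appears in~\cite{kn} as a version of Chebyshev's integral inequality. The proof in~\cite{akl} passes to a percolation model and classifies open paths by their length, their last edge and the nodes they avoid. It uses FKG to separate the lengths, and again to separate the in-neighbors, in both halves of a joint induction on nodes and edges.

In this paper, we work directly with the cascade. The indicator that a node escapes infection is a monomial in variables that record which edges transmit in which round. NB-UB comes from evaluating the same monomial at the messages. We compare the two values for \emph{all} polynomials with nonnegative coefficients. Because this class is preserved by the message update, the induction step is a single substitution. We also give a direct proof of NB-LB, without the inclusion--exclusion used in~\cite{akl}. Theorems~\ref{thm:up} and~\ref{thm:low} below are Theorems~2 and~3 of the arXiv version of~\cite{akl}; our contribution is the proofs.

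The underlying principle, that treating repeated occurrences of a random variable as independent overestimates the spread, is not new. It appears in the overcounting step that precedes the correlation inequality in~\cite{kn}, in the dissociation bounds of Gatterbauer and Suciu~\cite{gs}, and in the standard comparison of a coalescing branching process with a free one. Jensen's inequality plays a similar role in mean-field bounds, for example in~\cite{ab}. We have not seen the induction over polynomials below used for message passing bounds. Our proof of the lower bound borrows from the linear threshold model, where each node keeps at most one incoming edge~\cite{kkt} and infection probabilities on an acyclic graph satisfy a linear recursion~\cite{cyz}.

\section{Background}
We recall the model and prove the elementary fact that takes the place of FKG. Throughout, $G=(V,E)$ is a directed graph with $n$ nodes, and $N^-(v)=\{u:(u,v)\in E\}$. Empty products equal $1$ and empty sums equal $0$.

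\begin{definition}[Independent Cascade Model]
Fix a seed set $S_0\subseteq V$ and a probability $\cP_{uv}\in[0,1]$ for each $(u,v)\in E$. The process $IC(G,\cP,S_0)$ runs in rounds $l=1,2,\dots$. In round $l$, an edge $(u,v)$ is \emph{tried} if $u\in S_{l-1}$ and $v\notin S_0\cup\dots\cup S_{l-1}$. Each tried edge tosses a fresh independent coin and \emph{transmits} with probability $\cP_{uv}$. The set $S_l$ consists of the nodes $v$ such that some edge $(u,v)$ transmits in round $l$.
\end{definition}

The sets $S_l$ are disjoint, and once one of them is empty so are all later ones. Hence the set of nodes that are ever infected is $S=S_0\cup\dots\cup S_{n-1}$.

\begin{definition}[Influence]
The influence of $IC(G,\cP,S_0)$ is $\sigma(S_0)=\sum_{v\in V}\prob(v\in S)$.
\end{definition}

An edge into a seed is never tried, and it has no effect on either bound of~\cite{akl}. We delete all such edges, so that $N^-(s)=\emptyset$ for $s\in S_0$.

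Call a polynomial \emph{positive} if all its coefficients are nonnegative. A positive polynomial remains positive when some of its variables are replaced by nonnegative numbers or by positive polynomials.

\begin{lemma}\label{lem:coins}
Let $X=(X_1,\dots,X_m)$ have independent $\{0,1\}$-valued coordinates, and let $0\leq x_i\leq\E X_i$ for all $i$. Then $\E\,g(X)\geq g(x)$ for every positive polynomial $g$.
\end{lemma}

\begin{proof}
By linearity, it suffices to treat a monomial. Since $x_i\in[0,1]$,
\[
\E\prod_i X_i^{k_i}\;=\prod_{i:\,k_i\geq1}\E X_i\;\geq\prod_{i:\,k_i\geq1}x_i\;\geq\;\prod_i x_i^{k_i}.\qedhere
\]
\end{proof}

\section{Proofs of the nonbacktracking bounds}
For each bound, we state the recursion, prove the theorem, and follow the proof on a small network.

\subsection{The upper bound (NB-UB)}

\begin{definition}[NB-UB~\cite{akl}]\label{def:up}
Let $u\in V$ and $(u,v)\in E$.\\
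\emph{Initial condition:} $\ub_0(u)=\ind{u\in S_0}$ and $\ub_0(u\to v)=\cP_{uv}\ind{u\in S_0}$.\\
\emph{Recursion:} for $l\geq1$,
\begin{align}
\ub_l(u)&=1-\prod_{w\in N^-(u)}\bigl(1-\ub_{l-1}(w\to u)\bigr),\label{eq:node}\\
\ub_l(u\to v)&=\cP_{uv}\Bigl(1-\prod_{w\in N^-(u)\setminus\{v\}}\bigl(1-\ub_{l-1}(w\to u)\bigr)\Bigr).\label{eq:edge}
\end{align}
\end{definition}

\noindent{\bf Remark.} For a seed $u$, both right-hand sides vanish, as prescribed in~\cite{akl}. That paper writes the product in~\eqref{eq:edge} as $1-\ub_l(u)$, divided by $1-\ub_{l-1}(v\to u)$ if $v\in N^-(u)$. The product form is the one used in its proof, and it also makes sense when this denominator is zero.

\medskip
Put $q_l(u,v)=1-\ub_l(u\to v)$. Then Equation~\eqref{eq:edge} reads $q_l=\Phi(q_{l-1})$, where $\Phi:[0,1]^E\to[0,1]^E$ is given by
\begin{equation}\label{eq:phi}
\Phi(y)(u,v)=(1-\cP_{uv})+\cP_{uv}\prod_{w\in N^-(u)\setminus\{v\}}y(w,u).
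\end{equation}
Each coordinate of $\Phi$ is a positive polynomial in $y$. We compare $q_l$ with the random vector $Y_l\in\{0,1\}^E$ defined by
\[
Y_l(u,v)=\ind{(u,v)\text{ does not transmit in round }l+1}.
\]

\begin{lemma}\label{lem:main}
For every $l\geq0$ and every positive polynomial $g$,
\[
\E\,g(Y_0,\dots,Y_l)\;\geq\;g(q_0,\dots,q_l).
\]
\end{lemma}

\begin{proof}
We use induction on $l$. The coordinates of $Y_0$ are independent and $\E Y_0=q_0$, so the case $l=0$ is Lemma~\ref{lem:coins}.

Let $l\geq1$, and condition on $Y_0,\dots,Y_{l-1}$. This determines which edges are tried in round $l+1$, so the coordinates of $Y_l$ are conditionally independent. Moreover,
\begin{equation}\label{eq:mean}
\E[Y_l(u,v)\mid Y_0,\dots,Y_{l-1}]\;\geq\;\Phi(Y_{l-1})(u,v).
\end{equation}
Indeed, if $(u,v)$ is not tried, the left side is $1$. If it is tried, then $u\in S_l$, so $Y_{l-1}(w,u)=0$ for some $w\in S_{l-1}$. Here $w\neq v$, because $v$ is still uninfected. Hence both sides equal $1-\cP_{uv}$.

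It follows that
\begin{align}
\E\,g(Y_0,\dots,Y_{l-1},Y_l)
&\geq\E\,g\bigl(Y_0,\dots,Y_{l-1},\Phi(Y_{l-1})\bigr)\label{eq:step1}\\
&\geq g\bigl(q_0,\dots,q_{l-1},\Phi(q_{l-1})\bigr)=g(q_0,\dots,q_l).\label{eq:step2}
\end{align}
Inequality~\eqref{eq:step1} is Lemma~\ref{lem:coins}, applied conditionally using~\eqref{eq:mean}. Inequality~\eqref{eq:step2} is the induction hypothesis for the positive polynomial $g(y_0,\dots,y_{l-1},\Phi(y_{l-1}))$.
\end{proof}

\begin{thm}\label{thm:up}
Every independent cascade model $IC(G,\cP,S_0)$ satisfies
\[
\sigma(S_0)\;\leq\;\sum_{v\in V}\Bigl(1-\prod_{l=0}^{n-1}\bigl(1-\ub_l(v)\bigr)\Bigr).
\]
\end{thm}

\begin{proof}
A node escapes infection exactly when it is not a seed and no edge into it transmits in rounds $1,\dots,n-1$. By Lemma~\ref{lem:main} and Equation~\eqref{eq:node},
\begin{align*}
\prob(v\notin S)
&=\ind{v\notin S_0}\;\E\prod_{l=1}^{n-1}\prod_{u\in N^-(v)}Y_{l-1}(u,v)\\
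&\geq\ind{v\notin S_0}\prod_{l=1}^{n-1}\prod_{u\in N^-(v)}q_{l-1}(u,v)
=\prod_{l=0}^{n-1}\bigl(1-\ub_l(v)\bigr).
\end{align*}
Take complements and sum over $v$.
\end{proof}

\noindent{\bf Remark.} Other monomials give joint bounds at no extra cost. For any finite set $A$ of node--time pairs, the same computation gives
\[
\prob\bigl(v\notin S_l\text{ for all }(v,l)\in A\bigr)\;\geq\prod_{(v,l)\in A}\bigl(1-\ub_l(v)\bigr).
\]

\subsection{Example for NB-UB}\label{sec:example}
Take the single seed $s$ and the directed edges $(s,b)$, $(b,a)$, $(b,c)$, $(a,d)$, $(c,d)$, each with transmission probability $p$. Node $d$ can be infected only in round $3$. Removing one round at a time, as in~\eqref{eq:step1}, gives
\begin{align*}
\prob(d\notin S)&=\E\bigl[Y_2(a,d)\,Y_2(c,d)\bigr]\\
&=\E\bigl[(1-p+pY_1(b,a))\,(1-p+pY_1(b,c))\bigr]\\
&=\E\bigl[(1-p^2+p^2Y_0(s,b))^2\bigr]\\
&\geq(1-p^3)^2.
\end{align*}
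Thus NB-UB gives $2p^3-p^6$ for node $d$, while $\prob(d\in S)=2p^3-p^5$. The two routes to $d$ are dependent because they share the edge $(s,b)$. In the computation, this dependence is just the square $Y_0(s,b)^2$, whose mean $1-p$ is replaced by $(1-p)^2$.

\subsection{The lower bound (NB-LB)}
Here it is convenient to toss all coins in advance, which is possible because no edge is tried twice~\cite{kkt}. Call an edge \emph{open} if its coin succeeds. The edges are then open independently with probabilities $\cP_{uv}$, and $S$ is the set of nodes reachable from $S_0$ along open edges.

\begin{definition}[NB-LB~\cite{akl}]\label{def:low}
Order the nodes by nondecreasing distance from $S_0$, breaking ties arbitrarily. Keep only the edges that go forward in this order, with their transmission probabilities. The resulting graph $G'$ is a \emph{minimum-distance directed acyclic subnetwork (MDAS)}.\\
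\emph{Initial condition:} $\lb(s)=1$ for $s\in S_0$.\\
\emph{Recursion:} for $v\notin S_0$, list its in-neighbors in $G'$ as $u_1,\dots,u_m$, and put $a_i=\cP_{u_iv}$. Let $m^*$ be the largest $i\in\{0,\dots,m\}$ with $\sum_{j<i}a_j\leq1$, and set
\begin{equation}\label{eq:low}
\lb(v)=\sum_{i=1}^{m^*}\lb(u_i)\,a_i\Bigl(1-\sum_{j<i}a_j\Bigr).
\end{equation}
\end{definition}

\begin{thm}\label{thm:low}
For every independent cascade model $IC(G,\cP,S_0)$ and every choice of MDAS,
\[
\sigma(S_0)\;\geq\;\sum_{v\in V}\lb(v).
\]
\end{thm}

\begin{proof}
Let $R(v)$ be the event that $v$ is reachable from $S_0$ along open edges of $G'$. It implies $v\in S$, so it suffices to show $\prob(R(v))\geq\lb(v)$. We use induction along the order, the claim being clear for seeds.

For $v\notin S_0$, let $F_i$ be the event that $(u_i,v)$ is the first open edge among $(u_1,v),\dots,(u_m,v)$. The events $R(u_i)\cap F_i$ are disjoint, and each implies $R(v)$. Also, $R(u_i)$ depends only on edges between nodes that precede $v$, so it is independent of $F_i$. Therefore
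\begin{equation}\label{eq:first}
\prob(R(v))\;\geq\;\sum_{i=1}^{m}\prob(R(u_i))\,a_i\prod_{j<i}(1-a_j)
\;\geq\;\sum_{i=1}^{m^*}\lb(u_i)\,a_i\Bigl(1-\sum_{j<i}a_j\Bigr).
\end{equation}
The second inequality drops the terms with $i>m^*$. For the others it uses the induction hypothesis and $\prod_{j<i}(1-a_j)\geq1-\sum_{j<i}a_j\geq0$. The right side is $\lb(v)$.
\end{proof}

\noindent{\bf Remark.} The proof works for any ordering of the nodes. It also shows that in~\eqref{eq:low} one may sum over all $i\leq m$ with the weights $a_i\prod_{j<i}(1-a_j)$. This gives a lower bound at least as large as NB-LB, still in $O(|V|+|E|)$ arithmetic operations.

\subsection{Example for NB-LB}
The network of Section~\ref{sec:example} is its own MDAS. We get $\lb(b)=p$, then $\lb(a)=\lb(c)=p^2$, and finally $\lb(d)=p^3+p^3(1-p)$. The only infections of $d$ missed in~\eqref{eq:first} are those that arrive through $c$ while $(a,d)$ is open and $a$ is uninfected. These have probability $p^4(1-p)$. For node $d$, the lower bound, the true value and the upper bound are
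\[
2p^3-p^4\;\leq\;2p^3-p^5\;\leq\;2p^3-p^6.
\]

\section{Conclusion}
We have proved both nonbacktracking bounds of~\cite{akl} from the definition of the cascade. The upper bound uses only two properties of the message update: its coefficients are nonnegative, and it bounds a single round of the cascade, as in~\eqref{eq:mean}. Backtracking can be excluded for the simple reason that a node never tries to infect a node that infected it. The lower bound uses only a partition according to the first open incoming edge.

\end{document}
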